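# A Short Proof of the Regret Bound for Iterated CVaR Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Wang and Huang (2023) proved a high-probability regret bound for ICVaR-RM, an optimistic algorithm for episodic reinforcement learning under the Iterated CVaR criterion. Their proof passes to a distorted visitation distribution and then compares it with the true one. We give a short proof that needs no change of measure. An error of at most $t$ passes through CVaR without amplification, so only the excess over $t$ can be magnified, and this excess has a finite sum over the visits to a state-action pair. One recursion with two choices of thresholds yields both branches of the original bound. The only result we import is Hoeffding's inequality. Our bound applies to the unmodified algorithm, holds for every number of episodes, and improves the logarithmic factor.

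## 1 Introduction

Reinforcement Learning (RL) usually evaluates a policy by its expected return. Iterated CVaR RL, introduced by Du, Wang and Huang (2023), replaces the expectation in each Bellman backup with the mean of the worst $\alpha$-fraction of outcomes. Their main theorem (their Theorem 1) concerns $K$ episodes of length $H$, with $S$ states and $A$ actions. It states that, with probability at least $1-\delta$, the algorithm ICVaR-RM has regret

$$
O\left(\sqrt{C}\cdot\frac{HS\sqrt{KHA}}{\alpha}\log\frac{KHSA}{\delta}\right),
\qquad
C:=\min\left\{\frac1{w_{\min}},\ \frac1{\alpha^{H-1}}\right\}. \tag{1}
$$

Here $w_{\min}$ is the smallest positive probability with which a policy visits a state at a given step.

The length of their proof has two main sources. (i) A CVaR backup can magnify an expected error by $1/\alpha$, so direct propagation gives $\alpha^{-(H-1)}$ instead of its square root. To obtain the square root, they linearize CVaR, construct a distorted visitation distribution, bound its density, and apply the Cauchy–Schwarz inequality. (ii) They control the resulting sum by comparing realized and expected visit counts for every state-action pair, with separate arguments for frequently and rarely visited pairs.

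We avoid both constructions by splitting each one-step error at a threshold $t$. The part below $t$ costs at most $t$ per step, because CVaR commutes with adding a constant. For the excess we pay the full factor $C$. After $n$ visits to a pair, its error is at most $B/\sqrt n$ for an explicit $B$, and $\sum_{n\ge1}(B/\sqrt n-t)^+\le B^2/t$. The regret is therefore of order

$$
KHt+C\cdot SA\,B^2/t ,
$$

and balancing the two terms produces $\sqrt C$.

Our contributions are the following.

- We prove (1) in full: for the same algorithm, with high probability, and with both branches of the minimum.
- We give a clipped regret decomposition for Iterated CVaR under the true transition law (Lemma 4). It follows from the definition of CVaR and the inequality $(a+b)^+\le a^++b^+$.
- As a by-product, we replace the logarithm in (1) by its square root.

Appendix A contains the complete proof.

## 2 Related Work

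**Iterated Risk Measures (Known Transition).** We use the variational formula for CVaR of Rockafellar and Uryasev (2000). Our one-step inequality (4) also follows from that formula and the well-known superadditivity of lower-tail CVaR. Xin and Shapiro (2012) and Iancu, Petrik and Subramanian (2015) compare nested risk measures with static ones. Our inequality (8) is a comparison of this kind, applied to Bellman errors.

**Risk-sensitive Reinforcement Learning (Unknown Transition).** Besides Du et al. (2023), two analyses are closest to ours. Xu, Gao and He (2023) bound the expected regret for recursive optimized certainty equivalents, which include CVaR. They obtain concentration from the variational formula, as we do. They obtain the square-root dependence on $\alpha^{-H}$ from a subgradient change of measure. Liang and Luo (2023) give a simpler argument based on Lipschitz continuity, but it loses the square root and so does not prove (1). Neither bound has the $w_{\min}$ branch. Chen et al. (2023) extend Iterated CVaR RL to function approximation. He et al. (2025) analyze online robust RL through the ratio of worst-case to nominal visitation.

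**Clipping and Counting in Risk-neutral RL.** Clipping Bellman errors is an idea of Simchowitz and Jamieson (2019), refined by Dann et al. (2021). They use it to obtain gap-dependent bounds, whereas we use it to limit amplification by the risk measure. The optimism and pigeonhole arguments are standard (Jaksch et al., 2010; Azar et al., 2017). The union bound over the vertices of a cube follows Weissman et al. (2003). The comparison of a sum with its conditional expectations goes back to Freedman (1973). We prove the versions we need.

## 3 Problem Formulation

We work in the setting of Du et al. (2023).

**Conditional Value-at-Risk (CVaR).** Fix $\alpha\in(0,1]$. For a distribution $q$ on a finite set $\mathcal S$ and a function $V:\mathcal S\to\mathbb R$, let

$$
\mathrm{CVaR}_q(V):=\sup_{x\in\mathbb R}\Big\{x-\frac1\alpha\,q^\top(x-V)^+\Big\}, \tag{2}
$$

where $y^+=\max\{y,0\}$ acts coordinatewise. This quantity is non-decreasing in $V$. If $0\le V\le M$, the objective is non-decreasing for $x\le0$ and non-increasing for $x\ge M$. The supremum is then attained in $[0,M]$, and its value lies in $[0,M]$.

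**Iterated CVaR RL.** The MDP has state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A$, and horizon $H$. The rewards $r(s,a)\in[0,1]$ are known, and the transitions $p(\cdot|s,a)$ are unknown. A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathcal A$ for $h\in[H]:=\{1,\dots,H\}$. Starting from $V^\pi_{H+1}=V^*_{H+1}=0$, define

$$
\begin{aligned}
Q^\pi_h(s,a)&=r(s,a)+\mathrm{CVaR}_{p(\cdot|s,a)}(V^\pi_{h+1}), & V^\pi_h(s)&=Q^\pi_h(s,\pi_h(s)),\\
Q^*_h(s,a)&=r(s,a)+\mathrm{CVaR}_{p(\cdot|s,a)}(V^*_{h+1}), & V^*_h(s)&=\max_a Q^*_h(s,a).
\end{aligned}
$$

All these values lie in $[0,H-h+1]$.

In episode $k$, the agent runs a policy $\pi^k$ from a fixed state $s_1$. It observes each pair $(s^k_h,a^k_h)$, $h\in[H]$, together with its successor state. The regret is

$$
\mathcal R(K):=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)\le KH .
$$

We write $\mathbb E_\pi$ for expectation over a trajectory $s_1,s_2,\dots$ generated by $\pi$ and $p$. We write $\mathbb E_k$ for expectation given the observations before episode $k$. Let $w_{\pi,h}(s)$ be the probability that $s_h=s$ under $\pi$, and let $w_{\min}$ be its smallest positive value over all $\pi,h,s$. The constant $C$ is as in (1).

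## 4 Iterated CVaR RL with Regret Minimization

### 4.1 Algorithm ICVaR-RM and Regret Upper Bound

Let $n_k(s,a)$ be the number of visits to $(s,a)$ before episode $k$. Let $\hat p^k(\cdot|s,a)$ be the empirical distribution of the successors observed at those visits.

> **Algorithm 1: ICVaR-RM (Du et al., 2023).**
>
> Given $\delta\in(0,1]$, set $L:=\log(5KHSA/\delta)$. For $k=1,\dots,K$:
>
> 1. Set $\bar V^k_{H+1}=0$. For $h=H,\dots,1$ and all $(s,a)$, compute
> $$\bar Q^k_h(s,a)=\min\Big\{r(s,a)+\mathrm{CVaR}_{\hat p^k(\cdot|s,a)}(\bar V^k_{h+1})+\frac H\alpha\sqrt{\frac{L}{n_k(s,a)}},\ H\Big\},$$
> $$\bar V^k_h(s)=\max_a\bar Q^k_h(s,a),\qquad \pi^k_h(s)\in\arg\max_a\bar Q^k_h(s,a).$$
> 2. Run $\pi^k$, and update the counts and empirical distributions.

Ties are broken by a fixed rule. An unvisited pair has an infinite bonus, so its $\bar Q$-value is $H$. Note that $0\le\bar V_h^k\le H$.

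**Theorem 1 (Regret Upper Bound).** *For every $K\ge1$, with probability at least $1-\delta$, ICVaR-RM satisfies*

$$
\mathcal R(K)\le\frac{7H}{\alpha}\sqrt{C\,(S+L)\,SAHK}. \tag{3}
$$

**Remark 1.** Since $S,L\ge1$, we have $S+L\le2SL$. Hence (3) implies

$$
\mathcal R(K)\le10\,\min\left\{\frac1{\sqrt{w_{\min}}},\frac1{\sqrt{\alpha^{H-1}}}\right\}\frac{HS\sqrt{KHA}}{\alpha}\sqrt L .
$$

This gives (1): if $A\ge2$ then $\sqrt L\le L\le4\log(KHSA/\delta)$, and if $A=1$ the regret is zero. The explicit bound in the proof of Du et al. is the same expression with $L$ in place of $\sqrt L$, plus a further positive term.

*Proof sketch of Theorem 1.* The key inequality is that, for all $U,V:\mathcal S\to\mathbb R$ and $\tau\in\mathbb R$,

$$
\mathrm{CVaR}_q(U)-\mathrm{CVaR}_q(V)\le\tau+\frac1\alpha\,q^\top(U-V-\tau)^+ . \tag{4}
$$

Suppose the optimistic values have one-step errors at most $e_h$. Iterating (4) bounds the regret of episode $k$ by

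$$
Ht+C\sum_{h=1}^H\mathbb E_k\big(e_h(s^k_h)-t\big)^+ .
$$

This expectation is over the trajectory that the agent actually samples. We can therefore sum it over episodes by counting realized visits, and then choose $t$.

### 4.2 Comparison with Existing Proofs

The table shows what replaces each part of the original proof.

| Task | Du et al. (2023) | This paper |
|---|---|---|
| CVaR concentration | Brown's inequality, an $\ell_1$ deviation bound, and a five-way partition of sorted states (their Lemmas 1, 2, 4) | Hoeffding's inequality (Lemma 1) |
| Optimism | Induction (their Lemma 5) | The same induction (Lemma 2) |
| Summing errors | Count concentration for each pair, a set of well-visited pairs, a logarithmic potential, and a bound for the other pairs (their Lemmas 3, 6, 7, 10) | A direct count and one exponential moment (Lemma 3) |
| Propagating errors | Distorted transitions, distorted visitation, a density bound, and Cauchy–Schwarz (their Lemmas 8, 9, 11 and the final proof) | One recursion under $p$ (Lemma 4) |

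The saving in the first row is essentially already in Xu et al. (2023) and Liang and Luo (2023). Our contribution is the last row, which also makes the third possible.

**Remark 2.** The recursion of Liang and Luo corresponds to $\tau=0$ in (4). They attribute the loss of the square root to the absence of a change of measure based on a concave representation. Lemma 4 needs no concavity. Suppose that $\rho_q$ is monotone, commutes with adding constants, and satisfies $|\rho_q(U)-\rho_q(V)|\le\lambda\,q^\top|U-V|$ for some $\lambda\ge1$. Then $U\le V+\tau+(U-V-\tau)^+$ gives (4) for $\rho_q$, with $\lambda$ in place of $1/\alpha$. Lemma 4 follows with the same substitution.

## 5 Conclusion

We proved the main regret bound for Iterated CVaR RL, with a smaller logarithmic factor, by clipping errors before propagating them. The whole argument takes place under the true transition law. We did not revisit the lower bounds, best policy identification, or Worst Path results of Du et al. A natural next step is to combine Lemma 4 with sharper bonuses to reduce the polynomial dependence on $S$ and $H$.

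## Appendix A: Proof of the Regret Upper Bound

### A.1 Concentration

We use the inequality of Hoeffding (1963) in the following form. Let $\hat q$ be the empirical distribution of $n$ independent draws from $q$, and fix $f:\mathcal S\to[0,H]$ and $u>0$. Then each of $\pm(\hat q-q)^\top f$ exceeds $H\sqrt{u/n}$ with probability at most $e^{-2u}$.

**Lemma 1 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds. For all $k\in[K]$, $h\in[H]$, $V:\mathcal S\to[0,H]$ and $(s,a)$ with $n:=n_k(s,a)\ge1$, the distributions $q=p(\cdot|s,a)$ and $\hat q=\hat p^k(\cdot|s,a)$ satisfy*

$$
\mathrm{CVaR}_q(V^*_{h+1})-\mathrm{CVaR}_{\hat q}(V^*_{h+1})\le\frac H\alpha\sqrt{\frac Ln}, \tag{5}
$$

$$
\mathrm{CVaR}_{\hat q}(V)-\mathrm{CVaR}_q(V)\le\frac H\alpha\sqrt{\frac{S+L}n}. \tag{6}
$$

*Proof.* Draw $KH$ independent successors of each pair in advance, and use the $j$-th one at the $j$-th visit. This does not change the law of the interaction. Fix $(s,a)$ and $n\in[KH]$, and let $\hat q$ be the empirical distribution of the first $n$ draws.

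For (5), let $x\in[0,H]$ attain the supremum defining $\mathrm{CVaR}_q(V^*_{h+1})$. Using the same $x$ for $\hat q$ bounds the left side by $\frac1\alpha(\hat q-q)^\top(x-V^*_{h+1})^+$. The function $(x-V^*_{h+1})^+$ is deterministic and takes values in $[0,H]$. So for each $h$, (5) fails with probability at most $e^{-2L}$.

For (6), the same step with $q$ and $\hat q$ exchanged bounds the left side by $\frac1\alpha\max_{f\in[0,H]^{\mathcal S}}(q-\hat q)^\top f$, for every $V$. This maximum is attained at one of the $2^S$ vertices of the cube. So (6) fails for some $V$ with probability at most $2^Se^{-2(S+L)}\le e^{-2L}$.

Summing over $(s,a)$ and $n$, the total failure probability is at most $SA\cdot KH\cdot(H+1)e^{-2L}\le2\delta^2/25\le\delta/2$. ∎

### A.2 Optimism, Visitation and CVaR Gap

Define

$$
B:=\frac{2H}\alpha\sqrt{S+L},\qquad \varepsilon(0):=H,\qquad \varepsilon(n):=\min\{H,\ B/\sqrt n\}\quad(n\ge1).
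$$

**Lemma 2 (Optimism).** *On $\mathcal E$, for all $k,h,s,a$,*

$$
Q^*_h(s,a)\le\bar Q^k_h(s,a)\le r(s,a)+\mathrm{CVaR}_{p(\cdot|s,a)}(\bar V^k_{h+1})+\varepsilon(n_k(s,a)).
$$

*Proof.* For the first inequality, use backward induction on $h$, so that $\bar V^k_{h+1}\ge V^*_{h+1}$. The claim is immediate if $\bar Q^k_h(s,a)=H$. Otherwise it follows from the monotonicity of CVaR and (5), whose right side is the bonus.

For the second, the difference $\bar Q^k_h(s,a)-r(s,a)-\mathrm{CVaR}_{p(\cdot|s,a)}(\bar V^k_{h+1})$ is always at most $H$. When $n=n_k(s,a)\ge1$, (6) also bounds it by $\frac H\alpha(\sqrt L+\sqrt{S+L})/\sqrt n\le B/\sqrt n$. ∎

**Lemma 3 (Visitation).** *Fix a non-increasing function $g:\{0,1,2,\dots\}\to[0,H]$, and let $Z_k:=\sum_{h=1}^Hg(n_k(s^k_h,a^k_h))$. With probability at least $1-\delta/2$,*

$$
\sum_{k=1}^K\mathbb E_kZ_k\le2SA\sum_{n\ge1}g(n)+2H^2(SA+L).
$$

*Proof.* If the $j$-th visit to $(s,a)$ occurs in episode $k$, then $n_k(s,a)\ge j-H$. This visit contributes at most $H$ to $Z_k$ if $j\le H$, and at most $g(j-H)$ otherwise. Therefore

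$$
\sum_kZ_k\le SA\Big(H^2+\sum_{n\ge1}g(n)\Big). \tag{7}
$$

Put $Y_k:=Z_k/H^2\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_ke^{-Y_k}\le1-\frac12\mathbb E_kY_k\le e^{-\mathbb E_kY_k/2}$. Successive conditioning gives $\mathbb E\exp\big(\sum_k(\frac12\mathbb E_kY_k-Y_k)\big)\le1$. By Markov's inequality, $\sum_k\mathbb E_kY_k\le2\sum_kY_k+2L$ except with probability at most $e^{-L}\le\delta/2$. Multiply by $H^2$ and apply (7). ∎

**Lemma 4 (Clipped CVaR Gap).** *Let $\pi$ be a policy. Let $U_h,e_h:\mathcal S\to\mathbb R$ satisfy $U_{H+1}=0$ and, for all $h\in[H]$ and $s\in\mathcal S$,*

$$
U_h(s)\le r(s,\pi_h(s))+\mathrm{CVaR}_{p(\cdot|s,\pi_h(s))}(U_{h+1})+e_h(s).
$$

*Then, for every $t\ge0$,*

$$
U_1(s_1)-V^\pi_1(s_1)\le Ht+C\sum_{h=1}^H\mathbb E_\pi\big(e_h(s_h)-t\big)^+ .
$$

*Proof.* We first verify (4). For every $x$ we have $(x-\tau-V)^+\le(x-U)^++(U-V-\tau)^+$, and hence

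$$
x-\tfrac1\alpha q^\top(x-U)^+\le\Big[(x-\tau)-\tfrac1\alpha q^\top(x-\tau-V)^+\Big]+\tau+\tfrac1\alpha q^\top(U-V-\tau)^+ .
$$

The bracket is at most $\mathrm{CVaR}_q(V)$ by (2). Taking the supremum over $x$ gives (4).

Now fix any real numbers $t_1,\dots,t_H$. Set $\tau_h:=\sum_{i=h}^Ht_i$ and $D_h:=(U_h-V^\pi_h-\tau_h)^+$, so that $D_{H+1}=0$. Subtract the Bellman equation for $V_h^\pi$ from the hypothesis, and apply (4) with $\tau=\tau_{h+1}$. This gives

$$
D_h(s)\le\big(e_h(s)-t_h\big)^++\tfrac1\alpha\,p(\cdot|s,\pi_h(s))^\top D_{h+1}.
$$

Evaluate at $s_h$, take $\mathbb E_\pi$, and iterate over $h$. Since $U_1-V_1^\pi\le\tau_1+D_1$, we obtain

$$
U_1(s_1)-V^\pi_1(s_1)\le\sum_{h=1}^H\Big[t_h+\frac1{\alpha^{h-1}}\,\mathbb E_\pi\big(e_h(s_h)-t_h\big)^+\Big]. \tag{8}
$$

Let $m_h:=\mathbb E_\pi(e_h(s_h)-t)^+$. We use (8) twice.

- Take $t_h=t$. The right side is then at most $Ht+\alpha^{-(H-1)}\sum_hm_h$.
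- Take $t_h=t+m_h/w_{\min}$. Every $s$ with $w_{\pi,h}(s)>0$ satisfies $w_{\min}(e_h(s)-t)^+\le m_h$, so $e_h(s)\le t_h$. The expectations in (8) vanish, and the right side equals $Ht+w_{\min}^{-1}\sum_hm_h$.

The smaller of these two bounds is the claim. ∎

### A.3 Proof of Theorem 1

Set $t:=B\sqrt{CSA/(KH)}$. Then $CSAB^2/t=KHt$, and the right side of (3) equals $\frac72KHt$. Since $\mathcal R(K)\le KH$, we may assume $t\le1$.

Let $g(n):=(\varepsilon(n)-t)^+$. This function is deterministic and non-increasing, takes values in $[0,H]$, and satisfies

$$
\sum_{n\ge1}g(n)\le\int_0^{B^2/t^2}\Big(\frac B{\sqrt x}-t\Big)\,dx=\frac{B^2}t .
$$

With probability at least $1-\delta$, both $\mathcal E$ and the conclusion of Lemma 3 for this $g$ hold. We work on that event.

By Lemma 2, the hypothesis of Lemma 4 holds for $\pi=\pi^k$, $U_h=\bar V^k_h$ and $e_h(s)=\varepsilon(n_k(s,\pi^k_h(s)))$. These objects are determined before episode $k$, so the sum of expectations in Lemma 4 equals $\mathbb E_kZ_k$. Together with optimism, this gives

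$$
V^*_1(s_1)-V^{\pi^k}_1(s_1)\le\bar V^k_1(s_1)-V^{\pi^k}_1(s_1)\le Ht+C\,\mathbb E_kZ_k .
$$

Since $\alpha,t\le1$, we have $H^2(SA+L)\le H^2SA(S+L)\le SAB^2/(4t)$. Summing over $k$ and applying Lemma 3 yields

$$
\mathcal R(K)\le KHt+\frac52\cdot\frac{CSAB^2}{t}=\frac72KHt=\frac{7H}\alpha\sqrt{C\,(S+L)\,SAHK}.\qquad\blacksquare
$$
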